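# WEIGHTED SUMS AND WELL-POSEDNESS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng proved that a convex vector optimization problem with the componentwise order is well-posed if all its weighted-sum problems are well-posed and its set of weakly efficient values is closed. We strengthen this criterion for $m$ continuous objectives and a polyhedral ordering cone. Closedness is not needed for minimizing sequences to approach the solution set, and a larger class of sequences is allowed. Convexity can be replaced by an $(m-2)$-connectedness condition on the near-optimal sets of the weighted sums, or by compactness and contractibility of their solution sets. The degree $m-2$ cannot be lowered. We also determine to which orders the criterion extends. For a closed convex pointed cone in $\mathbb R^m$ with nonempty interior, it holds for all convex problems in $n$ variables if and only if the cone is polyhedral or $n=1$. In the remaining cases it holds for convex objectives of at most linear growth, and it can fail under arbitrarily slow superlinear growth.

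**Keywords.** Vector optimization, weakly efficient solution, well-posedness, weighted sums, connectedness, polyhedral cone, error bounds.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuous, with $m\ge2$, and let $C\subset\mathbb R^n$ be nonempty and closed. We study the problem

$$(\mathcal P)\qquad \min\ F(x)\quad\text{s.t. } x\in C,$$

where $\mathbb R^m$ is ordered by a closed convex pointed cone $K$ with nonempty interior. A point $\bar x\in C$ is *weakly efficient* if no $x\in C$ satisfies $F(\bar x)-F(x)\in\operatorname{int}K$. These points form a closed set $E_w$.

Fix $e\in\operatorname{int}K$, let $K^*$ be the dual cone, and put $\Lambda=\{\lambda\in K^*\mid\lambda^Te=1\}$. This is a compact convex set of dimension $m-1$. It is a polytope exactly when $K$ is polyhedral. For $\lambda\in\Lambda$, the weighted-sum problem $(\mathcal P(\lambda))$ asks to minimize $f_\lambda=\lambda^TF$ over $C$. Its optimal value is $p(\lambda)$ and its solution set is $S_\lambda$. We call $(\mathcal P)$ a *convex vector optimization problem* (CVOP) if $C$ and all the $f_\lambda$ are convex.

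Following Deng [2], $(\mathcal P(\lambda))$ is *well-posed over $\Lambda$* if, for every $\lambda\in\Lambda$, the set $S_\lambda$ is nonempty and every minimizing sequence $\{x(k)\}\subset C$ of $f_\lambda$ satisfies $\operatorname{dist}(x(k)\mid S_\lambda)\to0$. Problem $(\mathcal P)$ is *well-posed* if $F(E_w)$ is nonempty and closed and, for all $\{x(k)\}\subset C$,

$$\operatorname{dist}(F(x(k))\mid F(E_w))\to0\quad\Longrightarrow\quad\operatorname{dist}(x(k)\mid E_w)\to0.\tag{1}$$

Solution sets may be unbounded in both definitions. The criterion that we improve is [2, Th. 3.3]:

> If $K=\mathbb R^m_+$, $(\mathcal P)$ is a CVOP, $F(E_w)$ is closed, and $(\mathcal P(\lambda))$ is well-posed over $\Lambda$, then $(\mathcal P)$ is well-posed.

We shall prove a stronger conclusion than (1). It uses the merit function

$$u(x)=\sup_{z\in C}\ \min_{\lambda\in\Lambda}\ \lambda^T(F(x)-F(z)),\qquad x\in C,$$

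versions of which are studied in [5, 10, 15]. This function is nonnegative and vanishes exactly on $E_w$. With $\kappa=\max_{\lambda\in\Lambda}\|\lambda\|$, the definition gives

$$u(x)\le f_\lambda(x)-p(\lambda)\quad\forall\lambda\in\Lambda,\qquad u(x)\le\kappa\operatorname{dist}(F(x)\mid F(E_w)).\tag{2}$$

We call $(\mathcal P)$ *$u$-well-posed* if $E_w\ne\emptyset$ and, for all $\{x(k)\}\subset C$, $u(x(k))\to0$ implies $\operatorname{dist}(x(k)\mid E_w)\to0$. By (2), this implies (1), whether or not $F(E_w)$ is closed.

Deng's criterion raises two questions.

(a) How much of the convexity and closedness assumptions does it need?

(b) For which ordering cones is it true?

Theorem 3.2 addresses (a). Suppose that $K$ is polyhedral and $(\mathcal P(\lambda))$ is well-posed over $\Lambda$. Then $(\mathcal P)$ is $u$-well-posed as soon as the near-optimal sets of the weighted sums satisfy an $(m-2)$-connectedness condition, which every CVOP does. Compact contractible sets $S_\lambda$ also suffice. Theorem 4.1 shows that $m-2$ cannot be replaced by $m-3$.

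Theorem 4.3 settles (b). The criterion holds for all CVOPs in $n$ variables if and only if $K$ is polyhedral or $n=1$. For every other pair $(K,n)$, linear growth of $F$ restores it, and no weaker growth bound does.

Relations between scalar and vector well-posedness have been studied further in [1, 11, 12], and well-posedness of CVOPs with a general cone and compact $E_w$ in [6]. To our knowledge, earlier global criteria based on weighted sums assume convexity or generalized convexity of the data, and those for general cones rely on compact solution sets. The tools used below have classical antecedents, which we indicate where they occur.

Section 2 derives a scalarization formula for $u$ from connectedness. Section 3 contains the well-posedness criterion, and Section 4 shows that its assumptions are sharp in the senses just described.

Norms and distances are Euclidean, $\operatorname{dist}(x\mid\emptyset)=+\infty$, and $t_+=\max\{t,0\}$. The closed unit ball of $\mathbb R^j$ is $\mathbb B^j$, and ri denotes relative interior. When $p(\lambda)$ is finite, we write

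$$\Delta_\lambda(x)=f_\lambda(x)-p(\lambda),\qquad S_\lambda(\delta)=\{x\in C\mid\Delta_\lambda(x)\le\delta\}.$$

We use the standard facts that $\operatorname{ri}\Lambda\subset\operatorname{int}K^*$, and that $y\in\operatorname{int}K$ if and only if $\lambda^Ty>0$ for all $\lambda\in\Lambda$.

## 2. Connectedness and scalarization

For a CVOP, a separation argument shows that $E_w$ is the union of the sets $S_\lambda$. We need a quantitative form of this fact without convexity.

The idea that topological triviality of support sets forces convexity goes back to Liberman [9], Kuhn [8] and Kosiński [7]. Ricceri [14] has proved minimax theorems in which uniqueness or connectedness of minimizers replaces convexity. The next lemma belongs to this circle of ideas, and its proof uses the familiar construction of approximate selections over the skeleta of a triangulation (see [4]). We give the proof in full, since no compactness is available here.

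Let $Z$ be a nonempty topological space and $G:Z\to\mathbb R^m$ a continuous map. Suppose that $p(\lambda)=\inf_Z\lambda^TG$ is finite on $\Lambda$, and put $Z_\lambda(\delta)=\{z\mid\lambda^TG(z)\le p(\lambda)+\delta\}$.

**Definition 2.1.** The pair $(Z,G)$ satisfies $(T_d)$ if, for every $\lambda\in\operatorname{ri}\Lambda$ and $\delta>0$, there is an $\eta\in(0,\delta]$ such that, for $0\le j\le d$, every continuous map $\partial\mathbb B^{j+1}\to Z_\lambda(\eta)$ extends to a continuous map $\mathbb B^{j+1}\to Z_\lambda(\delta)$. Problem $(\mathcal P)$ satisfies $(T_d)$ if $(C,F)$ does.

Condition $(T_{-1})$ is void. Condition $(T_0)$ says that sufficiently good approximate solutions can be joined by paths of $\delta$-solutions. If the sets $S_\lambda(\delta)$ are convex, or just contractible for small $\delta$, then $(T_d)$ holds for every $d$.

**Lemma 2.2.** *If $(Z,G)$ satisfies $(T_{m-2})$, then for every $a\in\mathbb R^m$,*

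$$\inf_{z\in Z}\max_{\lambda\in\Lambda}\lambda^T(G(z)-a)=\max_{\lambda\in\Lambda}\,[\,p(\lambda)-\lambda^Ta\,].\tag{3}$$

*In particular, if $p$ is finite on $\Lambda$ and $(\mathcal P)$ satisfies $(T_{m-2})$, then*

$$u(x)=\min_{\lambda\in\Lambda}\Delta_\lambda(x)\qquad\forall x\in C.\tag{4}$$

*Proof.* Formula (4) is (3) with $a=F(x)$. To prove (3), replace $G$ by $G-a$ and assume $a=0$. The maximum $v=\max_\Lambda p$ is attained because $p$ is upper semi-continuous. The inequality $\ge$ in (3) is clear. For the converse, fix a polytope $P\subset\operatorname{ri}\Lambda$.

*Step 1: dependence on the weight.* The function $p$ extends by homogeneity to a finite concave function on $K^*$, which is continuous on $\operatorname{int}K^*$. Hence there are $\rho,M>0$ with $P+\rho\mathbb B^m\subset\operatorname{int}K^*$ and $|p|\le M$ on $P+\rho\mathbb B^m$. If $\lambda\in P$, $z\in Z_\lambda(1)$ and $\|w\|\le\rho$, then

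$$w^TG(z)=\lambda^TG(z)-(\lambda-w)^TG(z)\le2M+1.$$

So $\|G(z)\|\le R:=(2M+1)/\rho$. It follows that $p$ is $R$-Lipschitz on $P$, and that

$$Z_\lambda(\eta)\subset Z_\mu(\eta+2R\|\lambda-\mu\|)\qquad\forall\lambda,\mu\in P,\ \ \forall\eta\in(0,1].\tag{5}$$

*Step 2: for $\delta\in(0,1]$, the number $\eta$ in Definition 2.1 can be chosen independently of $\lambda\in P$.* For $\mu\in P$, let $\eta_\mu\le\delta/2$ correspond to $\mu$ and $\delta/2$. If $\lambda\in P$ and $4R\|\lambda-\mu\|<\eta_\mu$, then (5) gives

$$Z_\lambda(\eta_\mu/2)\subset Z_\mu(\eta_\mu),\qquad Z_\mu(\delta/2)\subset Z_\lambda(\delta).$$

Thus $\eta_\mu/2$ works for all $\lambda$ near $\mu$, and the claim follows from the compactness of $P$. Denote the uniform choice by $\eta(\delta)\le\delta$.

*Step 3: for $\delta\in(0,1]$, there is a continuous $s:P\to Z$ with $s(\lambda)\in Z_\lambda(\delta)$ for all $\lambda\in P$.* Set $\delta_{m-1}=\delta$ and $\delta_{j-1}=\eta(\delta_j/2)/2$ for $j=m-1,\dots,1$. Triangulate $P$ by simplices of diameter at most $\delta_0/(2R)$. They have dimension at most $m-1$.

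We define $s$ inductively on the $j$-skeleton so that $s(\lambda)\in Z_\lambda(\delta_j)$ there. At a vertex $\lambda$, choose any point of $Z_\lambda(\delta_0)$. Let $\sigma$ be a $j$-simplex with $j\ge1$, and fix $\mu\in\sigma$. By induction and (5),

$$s(\partial\sigma)\subset Z_\mu(2\delta_{j-1})=Z_\mu(\eta(\delta_j/2)).$$

Since $j-1\le m-2$, the map $s$ extends over $\sigma$ with values in $Z_\mu(\delta_j/2)$. By (5), this set lies in $Z_\lambda(\delta_j)$ for every $\lambda\in\sigma$. The induction is complete.

*Step 4: conclusion.* Let $\Pi_P$ be the metric projection onto $P$. By Brouwer's theorem, the map $\lambda\mapsto\Pi_P(\lambda+G(s(\lambda)))$ has a fixed point $\bar\lambda\in P$. For $z=s(\bar\lambda)$, this means that $(\mu-\bar\lambda)^TG(z)\le0$ for all $\mu\in P$. Hence

$$\max_{\mu\in P}\mu^TG(z)\le p(\bar\lambda)+\delta\le v+\delta.$$

Now fix $\lambda^0\in\operatorname{ri}\Lambda$ and $t\in(0,1)$. The compact set $(1-t)\Lambda+t\lambda^0$ lies in $\operatorname{ri}\Lambda$, so we may choose $P$ to contain it. The corresponding point $z$ satisfies

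$$(1-t)\max_{\lambda\in\Lambda}\lambda^TG(z)\le v+\delta-t\,p(\lambda^0).$$

Letting $\delta$ and $t$ tend to $0$ proves (3). □

When the weighted sums are well-posed, formula (4) can be obtained from their exact solution sets, with no regularity assumption on $C$.

**Proposition 2.3.** *Assume that $(\mathcal P(\lambda))$ is well-posed over $\Lambda$, and that each $\lambda\in\operatorname{ri}\Lambda$ satisfies one of the following conditions:*

*(i) $S_\lambda$ is compact and contractible;*

*(ii) $S_\lambda$ is star-shaped, and $F$ is uniformly continuous on $S_\lambda+r\mathbb B^n$ for some $r>0$.*

*Then (4) holds.*

*Proof.* Let $Z=\mathbb R^n\times\mathbb R^m$, let $\Gamma=\{(z,F(z))\mid z\in C\}$, and define

$$G(w)=y+(\kappa+1)\operatorname{dist}(w\mid\Gamma)\,e,\qquad w=(x,y)\in Z.$$

Then $G(z,F(z))=F(z)$ for $z\in C$. If $(z,F(z))$ is a point of $\Gamma$ nearest to $w$, then

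$$\lambda^TG(w)\ge f_\lambda(z)+\operatorname{dist}(w\mid\Gamma)\qquad\forall\lambda\in\Lambda.\tag{6}$$

Hence each side of (3) has the same value for $(Z,G)$ as for $(C,F)$. It is therefore enough to verify $(T_{m-2})$ for $(Z,G)$.

Fix $\lambda\in\operatorname{ri}\Lambda$. Let $\Gamma_\lambda$ be the graph of $F$ over $S_\lambda$, and let $U(\epsilon)=\{w\mid\operatorname{dist}(w\mid\Gamma_\lambda)\le\epsilon\}$. Since $G$ is Lipschitz and $\lambda^TG=p(\lambda)$ on $\Gamma_\lambda$, each $Z_\lambda(\delta)$ contains some $U(\epsilon)$.

Conversely, each $U(\epsilon)$ contains some $Z_\lambda(\eta)$. Indeed, by (6), a point of $Z_\lambda(\eta)$ lies within $\eta$ of some $(z,F(z))$ with $z\in S_\lambda(\eta)$. As $\eta\to0$, well-posedness gives $\operatorname{dist}(z\mid S_\lambda)\to0$, uniformly over such $z$. In both cases $F$ is uniformly continuous on some $S_\lambda+r\mathbb B^n$, so $\operatorname{dist}((z,F(z))\mid\Gamma_\lambda)\to0$ uniformly as well.

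It remains to show that, for each $\epsilon>0$, some $U(\epsilon')$ can be contracted to a point inside $U(\epsilon)$.

In case (i), let $H:\Gamma_\lambda\times[0,1]\to\Gamma_\lambda$ be a contraction to a point $w_0$. Set $H(w,0)=w$ and $H(w,1)=w_0$ for all $w\in Z$. By Tietze's theorem, $H$ extends to a continuous map $Z\times[0,1]\to Z$. By compactness, it maps $U(\epsilon')\times[0,1]$ into $U(\epsilon)$ for small $\epsilon'$.

In case (ii), let $x_0$ be a star center of $S_\lambda$, and let $\omega$ be the modulus of continuity of $F$ on $S_\lambda+r\mathbb B^n$. Given $(x,y)\in U(\epsilon')$ with $\epsilon'\le r$, move first along a segment to $(x,F(x))$. Then move along $(x_t,F(x_t))$, where $x_t=(1-t)x+tx_0$. If $(s,F(s))\in\Gamma_\lambda$ is within $\epsilon'$ of $(x,y)$, then $x_t$ is within $\epsilon'$ of $(1-t)s+tx_0\in S_\lambda$. So the whole homotopy stays in $U(\epsilon'+\omega(\epsilon'))$, which lies in $U(\epsilon)$ for small $\epsilon'$. □

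## 3. Well-posedness

By (4), an approximate solution of $(\mathcal P)$ approximately solves some weighted sum. The weight varies with the point, however, and scalar well-posedness is assumed only for each fixed weight. For polyhedral cones the following inequality bridges this gap. It sharpens the estimates in the proofs of [2, Ths. 3.1 and 3.3], and it rests on the local property of polytopes that underlies the continuity theorem of Gale, Klee and Rockafellar [3].

**Lemma 3.1.** *Assume that $K$ is polyhedral and $p$ is finite on $\Lambda$. For every $\bar\lambda\in\Lambda$ and $\delta>0$, there is a neighborhood $V$ of $\bar\lambda$ in $\Lambda$ such that*

$$\Delta_{\bar\lambda}(x)\le2\Delta_\lambda(x)+\delta\qquad\forall\lambda\in V,\ \ \forall x\in C.\tag{7}$$

*Proof.* Choose $s\in S_{\bar\lambda}(\delta/4)$. The function $\mu\mapsto\Delta_\mu(s)$ is finite and convex on the polytope $\Lambda$, so it has a finite upper bound $M$. Take $\theta\in(0,1/2]$ with $\theta M\le\delta/4$, and put $V=(1-\theta)\bar\lambda+\theta\Lambda$.

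This set is a neighborhood of $\bar\lambda$ in $\Lambda$. Indeed, if $\lambda\in\Lambda$ is close to $\bar\lambda$, then $\bar\lambda+(\lambda-\bar\lambda)/\theta$ satisfies the defining inequalities of $\Lambda$ that are active at $\bar\lambda$, as well as the finitely many inactive ones.

For $\lambda=(1-\theta)\bar\lambda+\theta\mu$ with $\mu\in\Lambda$, we have

$$\begin{aligned}\Delta_\lambda(x)&\ge f_\lambda(x)-f_\lambda(s)\\&=(1-\theta)\big(\Delta_{\bar\lambda}(x)-\Delta_{\bar\lambda}(s)\big)+\theta\big(\Delta_\mu(x)-\Delta_\mu(s)\big)\\&\ge\tfrac12\Delta_{\bar\lambda}(x)-\tfrac\delta4-\theta M.\end{aligned}$$

This gives (7). □

We can now state our criterion.

**Theorem 3.2.** *Assume that $(\mathcal P(\lambda))$ is well-posed over $\Lambda$, and that one of the following holds:*

*(A) $K$ is polyhedral, and $(\mathcal P)$ satisfies either $(T_{m-2})$ or the assumptions of Proposition 2.3;*

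*(B) $C$ is convex, every $f_\lambda$ is quasiconvex on $C$, and for each $\lambda\in\Lambda$ there is an $r>0$ with*

$$\sup\{\|F(x)-F(s)\|\mid s\in S_\lambda,\ x\in C,\ \|x-s\|\le r\}<\infty.\tag{8}$$

*Then for every $\epsilon>0$ there are an $\eta>0$ and a union $A_\epsilon\subset E_w$ of finitely many sets $S_\lambda$ such that*

$$u(x)\ge\eta\qquad\text{for all }x\in C\text{ with }\operatorname{dist}(x\mid A_\epsilon)\ge\epsilon.\tag{9}$$

*In particular, $(\mathcal P)$ is $u$-well-posed and satisfies (1).*

*If in addition $(\mathcal P)$ is a CVOP, then for every $\epsilon>0$ there is a $\tau(\epsilon)>0$ such that*

$$\operatorname{dist}(x\mid E_w)\le\tau(\epsilon)\,u(x)\qquad\text{for all }x\in C\text{ with }\operatorname{dist}(x\mid E_w)\ge\epsilon.\tag{10}$$

*Proof.* Formula (4) holds by Lemma 2.2 or Proposition 2.3. In case (B), Lemma 2.2 applies because the sets $S_\lambda(\delta)$ are convex.

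Fix $\epsilon>0$ and $\bar\lambda\in\Lambda$, and write $d(x)=\operatorname{dist}(x\mid S_{\bar\lambda})$. We claim that there are a $c>0$ and a neighborhood $V$ of $\bar\lambda$ in $\Lambda$ such that, for all $\lambda\in V$ and all $x\in C$ with $d(x)\ge\epsilon$,

$$\Delta_\lambda(x)\ge c,\qquad\text{and, for a CVOP,}\qquad\Delta_\lambda(x)\ge c\,d(x)/\epsilon.\tag{11}$$

The claim for a smaller $\epsilon$ implies the claim for a larger one. So in case (B) we may assume, while proving it, that $\epsilon\le r$, where $r$ corresponds to $\bar\lambda$ in (8).

By well-posedness of $(\mathcal P(\bar\lambda))$, there is a $\delta>0$ with

$$\Delta_{\bar\lambda}(x)\ge2\delta\qquad\text{for all }x\in C\text{ with }d(x)\ge\epsilon.\tag{12}$$

Let $x\in C$ with $d(x)\ge\epsilon$. When $C$ is convex, let $s$ be a point of $S_{\bar\lambda}$ nearest to $x$, and put $x'=s+\epsilon(x-s)/d(x)$. Then $x'\in C$ and $d(x')=\epsilon$.

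In case (A), take $V$ from Lemma 3.1. Relations (7) and (12) give $\Delta_\lambda(x)\ge\delta/2$. For a CVOP, convexity and (12) at $x'$ give $\Delta_{\bar\lambda}(x)\ge2\delta\,d(x)/\epsilon$. Then (7) yields

$$2\Delta_\lambda(x)\ge2\delta\,d(x)/\epsilon-\delta\ge\delta\,d(x)/\epsilon.$$

Thus (11) holds with $c=\delta/2$.

In case (B), let $M$ be the supremum in (8) for $\bar\lambda$, and let $V=\{\lambda\in\Lambda\mid M\|\lambda-\bar\lambda\|\le\delta\}$. For $\lambda\in V$, relation (12) at $x'$ gives

$$f_\lambda(x')-f_\lambda(s)\ge2\delta-M\|\lambda-\bar\lambda\|\ge\delta>0.$$

Quasiconvexity then forces $f_\lambda(x)\ge f_\lambda(x')$, so $\Delta_\lambda(x)\ge f_\lambda(x)-f_\lambda(s)\ge\delta$. For a CVOP, convexity gives $f_\lambda(x)-f_\lambda(s)\ge\delta\,d(x)/\epsilon$. Thus (11) holds with $c=\delta$, and the claim is proved.

Cover $\Lambda$ by finitely many of these neighborhoods $V_1,\dots,V_N$, corresponding to weights $\lambda^1,\dots,\lambda^N$ and constants $c_1,\dots,c_N$. Put $A_\epsilon=\bigcup_iS_{\lambda^i}$ and $\eta=\min_ic_i$. By (2), $A_\epsilon\subset E_w$.

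Suppose that $x\in C$ and $\operatorname{dist}(x\mid A_\epsilon)\ge\epsilon$. By (4), $u(x)=\Delta_\lambda(x)$ for some $\lambda$, and this $\lambda$ belongs to some $V_i$. Since

$$\operatorname{dist}(x\mid S_{\lambda^i})\ge\operatorname{dist}(x\mid A_\epsilon)\ge\operatorname{dist}(x\mid E_w),$$

the estimates (11) give (9), and for a CVOP they give (10) with $\tau(\epsilon)=\epsilon/\eta$. □

**Remark.** (1) Every CVOP with finite $p$ satisfies $(T_{m-2})$, so case (A) contains [2, Th. 3.3]. Moreover, (10) and (2) give the error bound of [2, Th. 2.3] for such problems. In [2] that bound was obtained under level-coercivity, which is not assumed here.

(2) Suppose that $K$ is polyhedral and that every weighted sum is well-posed with a unique solution. Then case (A) applies with no further assumption on $F$ or $C$.

(3) Condition (8) holds if $S_\lambda$ is compact, and also if $F$ is Lipschitz on $C$. Case (B) thus extends the compact setting for general cones to a class of problems with unbounded solution sets.

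(4) Under $(T_{m-2})$, the proof of (9) in case (A) remains valid when $C$ is an arbitrary metric space.

Lemma 3.1 also yields a condition that is both necessary and sufficient.

**Corollary 3.3.** *Assume that $K$ is polyhedral, $p$ is finite on $\Lambda$, and $(\mathcal P)$ satisfies $(T_{m-2})$. Then $(\mathcal P)$ is $u$-well-posed if and only if, for every $\lambda\in\Lambda$, every minimizing sequence of $(\mathcal P(\lambda))$ satisfies $\operatorname{dist}(x(k)\mid E_w)\to0$.*

*Proof.* Necessity follows from (2). For sufficiency, note first that the condition forces $E_w\neq\emptyset$. Suppose that $u(x(k))\to0$ while $\operatorname{dist}(x(k)\mid E_w)\ge\epsilon>0$. By (4), there are $\lambda(k)\in\Lambda$ with $\Delta_{\lambda(k)}(x(k))\to0$. Along a subsequence, $\lambda(k)\to\bar\lambda$. By Lemma 3.1, this subsequence is minimizing for $(\mathcal P(\bar\lambda))$, a contradiction. □

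The following two problems, both with $K=\mathbb R^2_+$ and $e=(1,1)$, are covered by Theorem 3.2 but not by [2, Th. 3.3].

**Example 3.4.** Let $C=\{x\in\mathbb R^3\mid0\le x_1<1,\ x_2\ge1/(1-x_1)\}$ and $F(x)=(x_1,x_3^2)$. This is a CVOP. Replacing $x_1$ or $x_3$ by $0$ preserves feasibility, so all weighted sums are well-posed. The set $F(E_w)=([0,1)\times\{0\})\cup(\{0\}\times\mathbb R_+)$ is not closed.

**Example 3.5.** Let $C=\mathbb R^3$, and let the components of $F$ be $\min\{|x_1|,|x_2|\}+|x_3-i|$ for $i=1,2$. All weighted sums are well-posed, and $S_\lambda$ is the product of the cross $\{x_1x_2=0\}$ with a compact interval. This set is unbounded and nonconvex, so no $f_\lambda$ is quasiconvex. It is star-shaped and $F$ is Lipschitz, so case (A) applies.

## 4. Sharpness of the criterion

We first show that the degree $m-2$ cannot be lowered, even for the weaker conclusion (1).

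**Theorem 4.1.** *Let $m\ge2$, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. There is an unconstrained problem in $m-1$ variables such that $(\mathcal P(\lambda))$ is well-posed over $\Lambda$, condition $(T_{m-3})$ holds, $E_w$ is compact, and (1) fails.*

*Proof.* Identify $C=\mathbb R^{m-1}$ with $\{x\in\mathbb R^m\mid e^Tx=0\}$. Put

$$q(x)=\frac{2x}{1+\|x\|^2},\qquad h(x)=\frac{1-\|q(x)\|^2}{m}+\frac{(\|x\|-1)_+}{1+\|x\|^2},\qquad F(x)=q(x)+h(x)e.$$

We have $\|q\|\le1$ and $h\ge0$, with equality in each case exactly on the unit sphere of $C$.

With $\lambda'=\lambda-e/m$, we get $f_\lambda=\lambda'^Tq+h$. Hence $p(\lambda)=-\|\lambda'\|$. The set $S_\lambda$ is the point $-\lambda'/\|\lambda'\|$ if $\lambda'\ne0$, and the unit sphere if $\lambda'=0$. As $\|x\|\to\infty$, $f_\lambda(x)\to1/m>p(\lambda)$. So minimizing sequences are bounded, and every weighted sum is well-posed.

Consequently, every neighborhood of $S_\lambda$ contains some $S_\lambda(\eta)$. Also, every $S_\lambda(\delta)$ contains an $\epsilon$-neighborhood of $S_\lambda$ with $\epsilon<1$. Such a neighborhood is a ball or a shell homotopy equivalent to the $(m-2)$-sphere. In either one, every map of a sphere of dimension at most $m-3$ is null-homotopic. This proves $(T_{m-3})$.

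If $\|x\|>1$, then $x/\|x\|^2$ has the same value of $q$ and a smaller value of $h$. Thus $E_w$ lies in the unit ball and is compact.

Next, $e^Tq=0$ implies $\|q\|^2\le m(m-1)(\max_iq_i)^2$. Therefore $\max_iq_i\ge\|q\|/m\ge\|q\|^2/m$. Since

$$F(x)-F(0)\ge q(x)-\|q(x)\|^2e/m$$

componentwise, some component of $F(x)-F(0)$ is nonnegative for every $x$. So $0\in E_w$. But $F(x)\to e/m=F(0)$ as $\|x\|\to\infty$, and hence (1) fails. □

We turn to the ordering cone. The chord argument in the next proof also appears in Pauwels' characterization of polytopes through Bregman functions [13, Lem. 2].

**Lemma 4.2.** *If $K$ is not polyhedral, there are nonzero vectors $q,v_1,v_2,\ldots\in\partial K$ such that $v_j/\|v_j\|\to q/\|q\|$ and*

$$\liminf_{j\to\infty}\lambda^Tv_j\ge1\qquad\forall\lambda\in\Lambda.\tag{13}$$

*Proof.* Take $\lambda^0\in\operatorname{ri}\Lambda$. The compact base $Q=\{y\in K\mid y^T\lambda^0=1\}$ of $K$ has infinitely many extreme points. Choose extreme points $a_j\to q\in Q$ with $a_j\ne q$. By extremality, $2a_j-q\notin Q$. Since $Q$ is closed, there is a $b_j\in\operatorname{ri}Q$ with $\|b_j-a_j\|\le1/j$ and $2b_j-q\notin Q$.

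The segment $[b_j,2b_j-q]$ contains a relative boundary point $q_j$ of $Q$. Then $q_j\in\partial K$ and $q_j\to q$, so $q\in\partial K$. The segment $[q,q_j]$ contains $b_j\in\operatorname{int}K$, so no $\lambda\in\Lambda$ vanishes at both $q$ and $q_j$.

The set $\Lambda_q=\{\lambda\in\Lambda\mid\lambda^Tq=0\}$ is nonempty and compact. Hence the numbers $\alpha_j=\min_{\lambda\in\Lambda_q}\lambda^Tq_j$ are positive, and they tend to $0$. Put $v_j=q_j/\alpha_j$. Then $\lambda^Tv_j\ge1$ for $\lambda\in\Lambda_q$, and $\lambda^Tv_j\to\infty$ for every other $\lambda\in\Lambda$. □

**Theorem 4.3.** *For a given cone $K$ and a given number $n$ of variables, the following statements are equivalent:*

*(1) $K$ is polyhedral or $n=1$.*

*(2) Every CVOP for which $(\mathcal P(\lambda))$ is well-posed over $\Lambda$ is $u$-well-posed.*

*(3) Every CVOP for which $(\mathcal P(\lambda))$ is well-posed over $\Lambda$ and $F(E_w)$ is closed is well-posed.*

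*Suppose that statement (1) fails, and let $\gamma:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Then statement (3) has a counterexample with $C=\mathbb R^n$ such that, for some positive constants $c$ and $c_\lambda$,*

$$\|F(x)\|\le c\|x\|\gamma(\|x\|),\qquad c_\lambda\operatorname{dist}(x\mid S_\lambda)\le\Delta_\lambda(x)\qquad\forall x\in\mathbb R^n,\ \forall\lambda\in\Lambda.\tag{14}$$

*Proof.* [(1) ⇒ (2)]: For polyhedral $K$, this is Theorem 3.2. Let $n=1$, and note that $E_w\ne\emptyset$.

Suppose that $x\in C\setminus E_w$, and choose $z\in C$ with $F(x)-F(z)\in\operatorname{int}K$. If $z<x$, then

$$\beta=\min_{\lambda\in\Lambda}\frac{f_\lambda(x)-f_\lambda(z)}{x-z}>0.$$

Convexity gives $f_\lambda(x')-f_\lambda(x)\ge\beta(x'-x)$ for all $\lambda\in\Lambda$ and $x'\ge x$. Hence

$$u(x')\ge\beta(x'-x)\qquad\forall x'\in C,\ x'\ge x,\tag{15}$$

and $E_w$ lies to the left of $x$. The case $z>x$ is symmetric. It follows that $E_w$ is an interval.

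Suppose that $b=\sup E_w$ is finite, $\epsilon>0$ and $b+\epsilon\in C$. Apply the above to $x=b+\epsilon/2$. Necessarily $z<x$, and (15) gives $u\ge\beta\epsilon/2$ on $C\cap[b+\epsilon,\infty)$. The same argument applies to the left of $E_w$. This proves $u$-well-posedness.

[(2) ⇒ (3)]: This follows from the inequality $u(x)\le\kappa\operatorname{dist}(F(x)\mid F(E_w))$.

[(3) ⇒ (1)]: Let $K$ be nonpolyhedral. We construct a counterexample satisfying (14) for $n=2$. For $n>2$, it suffices to add variables on which $F$ does not depend.

*Construction.* For integers $k\ge0$, put

$$\ell_k(x)=x_2-2^{-k}x_1-3k,\qquad z_k=(2^{k+2},\,3k+5).$$

We need three properties of these affine functions.

- (i) $\ell_k(z_k)=1$, and $\ell_i(z_k)\le0$ for $i\ne k$. Indeed, $\ell_i(z_k)=5+3(k-i)-2^{k-i+2}$ is concave in $k-i$ and vanishes at $k-i=\pm1$.
- (ii) $\ell_k=1+\frac13\ell_{k-1}+\frac23\ell_{k+1}$ for $k\ge1$, by direct computation.
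- (iii) For each $x$, the indices $k$ with $\ell_k(x)>0$ are consecutive. Indeed, $k\mapsto\ell_k(x)$ is concave if $x_1\ge0$ and decreasing if $x_1\le0$.

Take $q$ and $v_j$ from Lemma 4.2. Choose integers $k_j$ with $k_1\ge3$, $k_{j+1}\ge k_j+3$ and

$$\gamma(k_j-1)\ge\|q\|+\|e\|+2\sum_{i\le j}(\|v_i\|+\|e\|).\tag{16}$$

Define vectors $w_k\in K$ by

$$w_0=q,\quad w_1=e,\quad w_{k_j-1}=e,\quad w_{k_j}=v_j,\quad w_{k_j+1}=v_j+e/j,$$

and $w_k=0$ for all other $k$. Set

$$F(x)=\sum_{k\ge0}(\ell_k(x))_+\,w_k.$$

Since $\ell_k(x)\le2\|x\|-3k$, the sum is locally finite, and $\|F(x)\|\le2\|x\|\sum_{k\le\|x\|}\|w_k\|$. Together with (16), this gives the first estimate in (14).

*The weighted sums.* Each $f_\lambda=\sum_k(\lambda^Tw_k)(\ell_k)_+$ is convex and nonnegative, and $F(0)=0$. So $p(\lambda)=0$, and

$$S_\lambda=\{x\mid\ell_k(x)\le0\ \ \forall k\in I_\lambda\},\qquad\text{where } I_\lambda=\{k\mid\lambda^Tw_k>0\}.$$

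By (13) and $\lambda^Te=1$, the number $c_\lambda=\inf_{k\in I_\lambda}\lambda^Tw_k$ is positive. Given $x$, let $t=\max_{k\in I_\lambda}(\ell_k(x))_+$. Then $x-(0,t)\in S_\lambda$ and $f_\lambda(x)\ge c_\lambda t$. This is the second estimate in (14). In particular, $(\mathcal P(\lambda))$ is well-posed over $\Lambda$.

*The set $F(E_w)$.* Since $F$ takes values in $K$ and $F(0)=0$, a point $x$ is weakly efficient if and only if $F(x)\in\partial K$. The vectors $w_1$ and $w_{k_j\pm1}$ lie in $\operatorname{int}K$. Therefore

$$\ell_1\le0\quad\text{and}\quad\ell_{k_j\pm1}\le0\ \ \forall j\qquad\text{on }E_w.\tag{17}$$

By (17) and (iii), at most one of $\ell_0,\ell_{k_1},\ell_{k_2},\dots$ is positive at a given point of $E_w$. By (17) and (ii), $\ell_{k_j}\le1$ on $E_w$. This proves the inclusion $\subset$ in

$$F(E_w)=\mathbb R_+q\ \cup\ \bigcup_{j\ge1}[0,v_j].$$

The reverse inclusion holds because $F(-2t,-t)=tq$ for $t\ge0$, and because (i) gives $F(z_{k_j}-(0,t))=(1-t)v_j$ for $t\in[0,1]$. All these values lie in $\partial K$. Since $v_j/\|v_j\|\to q/\|q\|$, the set $F(E_w)$ is closed.

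*Failure of well-posedness.* Let $x(j)=z_{k_j+1}$. By (i), $F(x(j))=v_j+e/j$, so

$$\operatorname{dist}(F(x(j))\mid F(E_w))\le\|e\|/j\to0.$$

On the other hand, $\ell_{k_j+1}$ equals $1$ at $x(j)$, is nonpositive on $E_w$ by (17), and is $\sqrt2$-Lipschitz. Hence $\operatorname{dist}(x(j)\mid E_w)\ge1/\sqrt2$ for all $j$, and $(\mathcal P)$ is not well-posed. □

**Remark.** The growth rate in (14) cannot be lowered to linear growth. Suppose that $(\mathcal P)$ is a CVOP and $\|F(x)\|\le c(1+\|x\|)$ on $\mathbb R^n$. Each $f_\lambda$ is then a convex function of at most linear growth, and is therefore Lipschitz. Since $\Lambda$ spans $\mathbb R^m$, $F$ is Lipschitz. By case (B) of Theorem 3.2, well-posedness of the weighted sums implies $u$-well-posedness for every cone $K$. Thus, for nonpolyhedral cones and $n\ge2$, linear growth is the exact threshold for the criterion. This applies in particular to the second-order cones with $m\ge3$, and to the cones of positive semidefinite matrices of order at least two.
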